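# Impact of Batch Normalization on Gradient Descent Dynamics under Group Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the cross-entropy loss is expected to leave a group of frequency $\varepsilon$ with an error of order $1/(\varepsilon t)$, where $t=hT$ is the learning rate times the number of steps. We prove that this law fails for networks that end with batch normalization, and we find the law that replaces it. If the tangent kernel stays nonsingular, every training example has error $(1+o(1))/t$, whatever its frequency, the data and the depth. Reaching parity is slow. With a bias-conflicting minority, after a time polynomial in $1/\varepsilon$, the worst-group error has exact order

$$\frac1t\Big(1+\frac{\ln(2+1/\tau)}{\tau}\Big),\qquad \tau=\varepsilon\ln^3t .$$

The disparity therefore lasts until time $\exp(\Theta(\varepsilon^{-1/3}))$. We verify the hypotheses for wide networks of any depth, at a width independent of $\varepsilon$.

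## 1 Problem Statement

Lompo and Kenfack state that a neural network trained by gradient descent has errors proportional to $1/((1-\varepsilon)t)$ on a majority group and $1/(\varepsilon t)$ on a minority group. They give a proof for a two-dimensional linear model. Such a law would mean that no amount of training closes the relative gap between the groups. We show that the answer depends on the last layer.

Consider distinct inputs $\mathbf x_1,\dots,\mathbf x_n$ with labels $y_i\in\{-1,1\}$, partitioned into $\mathcal G_{\rm maj}$ and $\mathcal G_{\rm min}$. Their frequencies in the training set are

$$\mu_i=(1-\varepsilon)\pi_i\ \text{ on }\mathcal G_{\rm maj},\qquad \mu_i=\varepsilon\pi_i\ \text{ on }\mathcal G_{\rm min},$$

where the fixed numbers $\pi_i>0$ sum to one on each group. The majority contains both labels, and we call its two parts $\mathcal G_{\rm maj}^\pm$. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{sd}$ refer to $\mu$.

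The *backbone* $u(\mathbf x,\theta)\in\mathbb R$ is any network that is $C^2$ in $\theta$. We write $u_i=u(\mathbf x_i,\theta)$, and $K(\theta)_{ij}=\nabla u_i\cdot\nabla u_j$ for the tangent kernel. The logit is the batch-normalized output (Ioffe and Szegedy, 2015):

$$f=a\,\hat u+b,\qquad \hat u=\frac{u-\mathbb Eu}{\sigma},\qquad \sigma=\operatorname{sd}(u).\tag{1}$$

Example $i$ has margin $m_i=y_if_i$ and error $r_i=1-p_{y_i}(\mathbf x_i)=r(m_i)$, where $r(m)=1/(1+e^m)$. The group errors $\mathcal E_{\rm maj}$ and $\mathcal E_{\rm min}$ are the $\pi$-averages of $r_i$.

All parameters $w=(a,b,\theta)$ are trained on $\mathcal L=\mathbb E\,\ell(m)$, with $\ell(m)=\ln(1+e^{-m})$:

$$w^{k+1}=w^k-h\nabla\mathcal L(w^k).\tag{2}$$

We set $t=kh$ and interpolate linearly. The value $h=0$ means gradient flow. The *reference run* has $h=\varepsilon=0$, so it sees only the majority.

**Assumption 1.1.** The runs with sufficiently small $\varepsilon\ge0$ and $h\ge0$ have a common initial point, and:

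1. Their parameters $\theta$ stay in one compact set, on which $K(\theta)$ is invertible and $u$ is not constant on $\mathcal G_{\rm maj}$.
2. At some time, the reference run has a loss below $H$, the loss of the best constant predictor on $\mathcal G_{\rm maj}$.

The kernel may change substantially during training. To treat a fixed imbalance, we let the whole dataset play the role of $\mathcal G_{\rm maj}$, with $\pi=\mu$.

**Theorem 1.2.** *Fix arbitrary positive frequencies, and suppose that Assumption 1.1 holds for the whole dataset. For every small enough $h\ge0$,*

$$1-p_{y_i}(\mathbf x_i)=\frac{1+o(1)}{t}\qquad\text{for every } i.\tag{3}$$

*The largest difference between two margins within a class is either eventually zero or $\exp(-\Theta(\ln^3t))$.*

Thus any two groups, or the two classes, have asymptotically equal errors. No group labels or reweighting are used.

### Quantitative Statement

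We now let $\varepsilon$ vary. In the reference run, majority margins are asymptotic to $\ln t$, and we will see that

$$\gamma_0=\lim_{t\to\infty}\ \min_{j\in\mathcal G_{\rm min}}\frac{m_j}{\ln t}$$

exists. The minority is *bias-conflicting* if $\gamma_0<1$, meaning that training on the majority alone leaves some minority example with a smaller normalized margin. Put

$$\Phi(\tau)=1+\tau^{-1}\ln(2+\tau^{-1}).$$

**Theorem 1.3.** *Under Assumption 1.1 there are constants $c,C>0$ such that the following holds for all small enough $\varepsilon>0$ and $h\ge0$.*

*(i) For $t\ge C$, every majority example satisfies $|tr_i-1|\le C/\ln t$. So does every minority example once $\ln t\ge C\varepsilon^{-1/2}$.*

*(ii) For $t\ge C/(\varepsilon\ln\frac1\varepsilon)$, all examples are correctly classified and*

$$\max(\mathcal E_{\rm maj},\mathcal E_{\rm min})\le \frac Ct\,\Phi(\varepsilon\ln^3t).\tag{4}$$

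*If $\gamma_0<0$, some minority example is misclassified whenever $C\le t\le c/(\varepsilon\ln\frac1\varepsilon)$.*

*(iii) If $\gamma_0<1$, then for all $t\ge\varepsilon^{-C}$,*

$$\max(\mathcal E_{\rm maj},\mathcal E_{\rm min})\ge \frac ct\,\Phi(\varepsilon\ln^3t).\tag{5}$$

The $1/(\varepsilon t)$ law thus holds, up to powers of $\ln t$, during a transient phase that ends when $\ln t\asymp\varepsilon^{-1/3}$. For a single minority example, Appendix B gives the exact shape of the transition, which is the same for all backbones. Appendix D gives a multiclass version of (3).

**Theorem 1.4.** *Let the inputs have equal norms, with no two parallel. Let the backbone be a fully connected tanh or softplus network of any fixed depth, with Gaussian initialization in the NTK parametrization. Start from $a=0$, with $b$ equal to the log-odds of the majority labels. Then the probability that Assumption 1.1 holds tends to one as the width grows.*

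**Remark 1.5 (Earlier work).** That batch normalization favors equal margins was discovered by Cao et al. (2023). They treat linear models and two-layer linear convolutional networks, without centering or shift. For linear models they bound the margin discrepancy by $\exp(-\Omega(\ln^2t))$. Theorem 1.2 treats nonlinear backbones with the complete layer (1), identifies the constant in (3), and gives matching bounds with exponent three. We know of no earlier counterpart of Theorem 1.3.

Without normalization, the analysis of Soudry et al. (2018) gives errors inversely proportional to frequency for nondegenerate support vectors. Bachoc et al. (2025) prove lower bounds on debiasing times near finite critical points. Kocaman et al. (2020) observed empirically that a final normalization layer helps rare classes. Puli et al. (2023) advocate equal margins against shortcuts and obtain them by changing the loss. Larsson (2026) studies input normalization and rare subgroups under the squared loss. Our comparison of the log-loss with a norm in Proposition 2.2 is inspired by the smoothed margin of Lyu and Li (2020).

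**Remark 1.6 (Scope).** Training is full-batch, and no stabilizing constant is added to $\sigma$. Constants depend on the inputs and the backbone. For narrow networks, Assumption 1.1 remains a hypothesis.

## 2 Proof of Statement

### 2.1 Symmetry Properties

The loss is invariant under increasing affine changes of $u$. Let $\rho_i=y_ir_i$, and let $P$ be the orthogonal projection of $L^2(\mu)$ onto $\operatorname{span}(1,\hat u)$.

**Lemma 2.1.** *We have*

$$-\partial_a\mathcal L=\mathbb E[\rho\hat u],\qquad-\partial_b\mathcal L=\mathbb E\rho,\qquad v_i:=-\partial_{u_i}\mathcal L=\frac a\sigma\,\mu_i(\rho-P\rho)_i .$$

*Consequently $\sum_i v_i=\sum_i v_iu_i=0$ and $\|\nabla\mathcal L\|^2=\mathbb E(P\rho)^2+v^\top Kv$.*

*Proof.* The functions $1$ and $\hat u$ are orthonormal, and the differential of $u\mapsto\hat u$ is $(I-P)/\sigma$. Apply the chain rule. $\square$

### 2.2 Learning Dynamics

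We first show that the flow comes arbitrarily close to equal margins.

**Proposition 2.2.** *Consider gradient flow with fixed positive frequencies. Suppose that $K/\sigma^2\succeq cI$ throughout and that $\mathcal L<H$ at some time. Then all margins tend to $+\infty$, and $\max_{i,j}|m_i-m_j|\to0$ along a sequence of times tending to infinity.*

*Proof.* **Step 1: Decay of the loss.** Since $\ell$ is 1-Lipschitz, $\mathcal L\ge H-|a|$. Hence $|a|$ is eventually bounded away from zero. By Lemma 2.1,

$$-\dot{\mathcal L}\ge\mathbb E(P\rho)^2+ca^2\,\mathbb E(\rho-P\rho)^2.\tag{6}$$

We have $r=1-e^{-\ell}$, and each $\ell(m_i)$ is bounded. So $-\dot{\mathcal L}\ge c\,\mathbb Er^2\ge c\mathcal L^2$, which gives $\mathcal L\le C/t$.

All margins therefore diverge. Both labels occur, so $|a|=\operatorname{sd}(f)\to\infty$. Eventually (6) gives $-\dot{\mathcal L}\ge\mathbb Er^2$.

**Step 2: An almost monotone quantity.** Let $N=(a^2+b^2)^{1/2}=(\mathbb Em^2)^{1/2}$. Because $r$ is a decreasing function of $m$,

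$$N\dot N=\mathbb E[rm]\le\mathbb Er\;\mathbb Em\le N\,\mathbb Er.$$

Set $\Gamma=N+\ln\mathcal L$. Using $0\le\mathcal L-\mathbb Er\le C\mathcal L^2$, we obtain

$$\dot\Gamma\le\mathbb Er-\frac{\mathbb Er^2}{\mathcal L}\le-\mathcal L\operatorname{Var}(r/\mathcal L)+C\mathcal L^2 .$$

Jensen's inequality gives $\mathcal L\ge\ell(N)$, so $\Gamma$ is bounded below. Thus $\int\mathcal L\operatorname{Var}(r/\mathcal L)\,dt<\infty$.

On the other hand, $\dot N\le\mathcal L$ and $N\to\infty$ give $\int\mathcal L\,dt=\infty$. Hence $r_i/\mathcal L\to1$ for all $i$ along a sequence of times. $\square$

Replacing $(a,u)$ by $(-a,-u)$ if necessary, we assume $a>0$ from now on.

**Coordinates near equal margins.** Use the inner product $\langle\xi,\zeta\rangle=\sum_i\pi_i\xi_i\zeta_i$ and its norm $|\cdot|$. Write $\xi_{\rm maj}$ and $\xi_{\rm min}$ for restrictions, extended by zero. Let $V$ be the space of vectors with zero $\pi$-mean on each of $\mathcal G_{\rm maj}^\pm$. When $u$ has a larger mean on $\mathcal G^+_{\rm maj}$ than on $\mathcal G^-_{\rm maj}$, there is a unique decomposition

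$$u=A\tilde u+B,\qquad\tilde u_i=y_i(1-z_i),\qquad A>0,\quad z\in V.$$

The entry $z_i$ measures the relative margin deficit of example $i$.

The variance of $u$ on the majority is $A^2(\operatorname{Var}_{\rm maj}y+|z_{\rm maj}|^2)$. Assumption 1.1 therefore provides a constant $M$ such that, whenever $|z_{\rm maj}|\le1$,

$$M^{-1}I\preceq K/A^2\preceq MI,\qquad\max_i|z_i|\le M.\tag{7}$$

Through Section 2.4, constants depend only on $M$, $\pi$ and the labels, unless stated otherwise. Define

$$s=\frac a{\operatorname{sd}(y)},\qquad d=b-s\,\mathbb Ey,$$

$$\chi_0(s,\zeta)=\frac{e^{s\zeta}-1}{1+e^{s\zeta-s}},\qquad\chi(s,\zeta)=\chi_0(s,\zeta)+\zeta .$$

Appendix A collects elementary bounds on $\chi$. Put

$$F_i=\begin{cases}\chi(s,z_i),&i\in\mathcal G_{\rm maj},\\ \varepsilon\chi(s,z_i),&i\in\mathcal G_{\rm min},\end{cases}\qquad\delta=|F|+\varepsilon s|z|+\frac1s,\qquad\omega=\delta+|d|+\varepsilon.$$

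A state is *good* if (7) holds and $\omega\le\eta$, where $\eta$ is a sufficiently small constant. In a good state,

$$F_i=sz_i(1+O(\delta))\qquad\text{on }\mathcal G_{\rm maj}.\tag{8}$$

**Lemma 2.3.** *In a good state,*

$$m_i=s(1-z_i)+y_id+O(\delta).\tag{9}$$

*The gradient flow satisfies $\dot s=e^{-s}(\cosh d+O(\delta))$ and $\dot d=e^{-s}(-\sinh d+O(\delta))$. Moreover, with the gradient taken in $V$,*

$$\nabla_z\mathcal L=se^{-s}\big(F+O(\omega|F|)\big),\qquad A|v|\le Cse^{-s}|F|.$$

*Proof.* **Step 1: The margins.** Since $z\in V$,

$$\mathbb E\tilde u=\mathbb Ey+O(\varepsilon|z|),\qquad\mathbb E\tilde u^2=1+O(|z_{\rm maj}|^2+\varepsilon|z|).$$

Hence $f=\bar s\tilde u+\bar d$, where $\bar s=a/\operatorname{sd}(\tilde u)=s+O(\delta)$ and $\bar d=d+O(\delta)$. With $m_i^*=\bar s+y_i\bar d$, we get $m_i=m_i^*-\bar sz_i$, which proves (9).

**Step 2: The residuals.** Write $y_ir(m_i^*)=\alpha y_i+\beta$. Then

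$$\alpha=e^{-s}(\cosh d+O(\delta)),\qquad\beta=e^{-s}(-\sinh d+O(\delta)).$$

The identity

$$r(m-\Delta)-r(m)=\frac{e^{-m}(e^\Delta-1)}{(1+e^{\Delta-m})(1+e^{-m})}$$

gives $r_i-r(m_i^*)=e^{-s}(1+O(\omega))\chi_0(s,z_i)$. Since $\chi_0(s,z_i)$ and $z_i$ have the same sign,

$$\rho=\alpha\tilde u+\beta+yg,\qquad g_i:=r_i-r(m_i^*)+\alpha z_i=e^{-s}(1+O(\omega))\chi(s,z_i).$$

In particular $\mathbb E|g|\le Ce^{-s}|F|$. Lemma 2.1 now yields $\dot s=\alpha+O(\delta e^{-s})$ and $\dot d=\beta+O(\delta e^{-s})$.

**Step 3: The backbone gradient.** We have $P(yg)=\alpha_1\tilde u+\beta_1$ with $|\alpha_1|+|\beta_1|\le Ce^{-s}|F|$. Therefore

$$\partial_{z_i}\mathcal L=Ay_iv_i=\bar s\,\mu_i\big(g_i-\alpha_1(1-z_i)-\beta_1y_i\big).\tag{10}$$

This proves the bound on $v$.

To obtain $\nabla_z\mathcal L$, divide by $\pi_i$ and project onto $V$. On the majority, the projection removes $\alpha_1+\beta_1y_i$, and $\alpha_1z_i=O(\delta e^{-s}|F|)$. On the minority, these terms carry a factor $\varepsilon$. Finally, (8) shows that the projection changes $F$ by only $O(\delta|F|)$. $\square$

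### 2.3 Comparison of the Discrete and Continuous Dynamics

Let $Q=(D_\theta z)(D_\theta z)^*$ on $V$, extended by the identity on $V^\perp$. The linear map $A\,D_uz$ is bounded and has the bounded right inverse $\xi\mapsto-y\xi$. Hence (7) gives $cI\preceq Q\preceq CI$.

In good states $s$ increases, so we use it as a clock. A prime denotes $d/ds$, and differential relations hold almost everywhere.

**Proposition 2.4.** *For $h$ small enough, depending on the backbone, every interval of good states that starts at an iterate satisfies*

$$\frac{d}{dt}e^s=\cosh d+O(\delta),\qquad d'=-\tanh d+O(\delta),\qquad z'=-s\big(QF+O(\omega|F|)\big).\tag{11}$$

*Proof.* For $h=0$, use Lemma 2.3 and $\dot z=-Q\nabla_z\mathcal L$.

For $h>0$, consider the step from $w^k$. The velocities of $s$ and $d$ are those at $w^k$, so both variables change by $O(e^{-s})$. Also,

$$\dot z=-D_\theta z(\theta)\,D_\theta z(\theta^k)^*\,\nabla_z\mathcal L(w^k).$$

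During the step, $\theta$ moves by $O(hse^{-s})$. As $D_\theta z$ is Lipschitz along the step, the matrix above is within $1/s$ of $Q$ when $h$ is small.

Thus $z$ changes by $O(se^{-s}|F(w^k)|)$. Lemma A.1(b) and Grönwall's inequality give $|F-F(w^k)|\le Cs^2e^{-s}|F(w^k)|$. All these relative errors are $O(1/s)$ and are absorbed in $\delta$. $\square$

Pairing (11) with $z_{\rm maj}$ and using (8) gives

$$|z_{\rm maj}|'\le-cs^2|z_{\rm maj}|+Cs|F_{\rm min}|.\tag{12}$$

We record three consequences on a good interval starting at $s_0$. First, integration gives

$$\int s|F|\,ds\le C|z_{\rm maj}(s_0)|+C\int s|F_{\rm min}|\,ds.\tag{13}$$

Second, the quantity $W=s|z_{\rm maj}|\asymp|F_{\rm maj}|$ satisfies $W'\le s^2(-cW+C|F_{\rm min}|)$. Together with the equation for $d$, this gives

$$\sup(\delta+|d|)\le C(\delta+|d|)(s_0)+C\sup\big(|F_{\rm min}|+\varepsilon s|z|\big).\tag{14}$$

Third, suppose that $|F_{\rm min}|+\varepsilon s|z|\le C/s$. Comparing $W$, and then $|d|$, with multiples of $1/s$ gives

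$$\delta+|d|=O(1/s),\qquad e^s=t\big(1+O(1/\ln t)\big).\tag{15}$$

The constants in (15) also depend on $s_0$ and the starting time.

### 2.4 Dynamics of the Minority Group

Write $\lambda=\ln(1/\varepsilon)$ and $\tau=\varepsilon s^3$.

**Proposition 2.5.** *There is $\eta_0>0$ with the following property. Suppose that $\delta+|d|\le\eta_0$ at an iterate with $s=s_0$, and that $\varepsilon>0$ is small in terms of $M$ and $s_0$. For as long as (7) holds, the state remains good, and:*

*(a) $|F_{\rm min}|+\varepsilon s|z|\le C/\max(s,\lambda)$ and $\int s|F|\,ds\le C$;*

*(b) $e^{sz_j}\le C\Phi(\tau)$ on $\mathcal G_{\rm min}$ once $e^s\ge C/(\varepsilon\lambda)$;*

*(c) $s|z|\le Ce^{-c\tau}$ once $s\ge C\varepsilon^{-1/2}$.*

*Proof.* We work on the maximal good interval and close the argument in Step 5.

**Step 1: A potential for the lagging examples.** Let $G(s,\zeta)=s\int_0^\zeta\chi(s,\xi)\,d\xi$ and

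$$X=\frac1\varepsilon\sum_{\mathcal G_{\rm maj}}\pi_iG(s,z_i)+\sum_{\mathcal G_{\rm min}}\pi_jG\big(s,(z_j)_+\big).$$

The gradient of $X$ in $z$ is $sF^+/\varepsilon$, where $F^+$ is $F$ with its negative minority entries set to zero. Lemma A.1 and (8) give

$$|F-F^+|\le C\varepsilon,\qquad|F^+|\ge c\varepsilon\min(X,e^s),$$

$$|\partial_sX|\le CX\min\Big(1,\frac{\ln(2+X)}s\Big).$$

For the last bound we used $(sz_j)_+\le C\min((sz_j)_+,s)\le C\ln(2+X)$. By (11), whenever $X$ exceeds a large constant,

$$X'\le CX\min\Big(1,\frac{\ln X}s\Big)-c\,\varepsilon s^2\min(X,e^s)^2.\tag{16}$$

**Step 2: Correcting misclassified examples.** Define $s_1$ by $e^{s_1}=C_1/(\varepsilon\lambda)$, with $C_1$ large. For small $\varepsilon$ we have $\max(s_0,\lambda/2)\le s_1\le\lambda$.

Put $Y=\varepsilon X$. The bound $G\le Cse^s$ on the minority, and (8) on the majority, give $Y(s_1)\le CC_1$. For $s\ge s_1$ and $Y\ge C_1\lambda^{-2}$, inequality (16) implies

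$$Y'\le CY-c\min(\lambda Y,C_1)^2.$$

If $C_1$ is large, the negative term is at least twice the positive one on the range $C_1\lambda^{-2}\le Y\le CC_1$. The increase of $s$ needed to cross this range is at most

$$C\int_{C_1\lambda^{-2}}^{CC_1}\frac{dY}{\min(\lambda Y,C_1)^2}\le\frac C{C_1}\le1.$$

Fix such a $C_1$. At some $s_2\in[s_1,s_1+1]$ we have $X\le C_1/(\varepsilon\lambda^2)\le C\Phi(\tau)$.

**Step 3: An upper barrier.** Let $Z=C_2\Phi(\tau)$, with $C_2$ large enough that $X<Z$ at $s_2$. Direct computation gives

$$\frac{sZ'}Z\ge-6,\qquad\ln Z\le\ln C_2+2\ln(2+1/\tau),\qquad\tau Z\ge C_2\ln(2+1/\tau).$$

Since $Z$ decreases, $Ze^{-s}=O(C_2/\lambda)$ for $s\ge s_2$. At a first contact $X=Z$, inequality (16) would give

$$\frac{sX'}X\le C\ln Z-c\tau Z\le-7$$

for large $C_2$, which is impossible. Hence $X\le Z$. Lemma A.1(c) then gives (b), and also $|F_{\rm min}|\le C\varepsilon\Phi(\tau)$, for $s\ge s_2$.

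**Step 4: The remaining examples.** For $s\ge\varepsilon^{-1/2}$, part (b) gives $sz_j\le C$. Define $\tilde X$ like $X$, but without positive parts. Lemma A.1(b,d) gives

$$\tilde X\le Cs,\qquad|\partial_s\tilde X|\le C\tilde X/s\le C\min(\tilde X,1),\qquad|F|^2\ge c\varepsilon^2\min(\tilde X,1).$$

Therefore

$$\tilde X'\le(C-c\varepsilon s^2)\min(\tilde X,1).$$

Once $\varepsilon s^2$ reaches a large constant, $d\tilde X/d\tau\le-c\min(\tilde X,1)$. At that moment $\tilde X\le Cs\le C\tau$. After $\tau$ has grown by a further constant factor, $\tilde X\le e^{-c\tau}$. This proves (c).

**Step 5: Closing the argument.** The preceding bounds give

$$|F_{\rm min}|\le\begin{cases}C\varepsilon e^s,&s\le s_2,\\ C(\varepsilon+\lambda s^{-3}),&s_2\le s\le C\varepsilon^{-1/2},\\ C\varepsilon e^{-c\tau},&\text{afterwards.}\end{cases}$$

With (7) and (c), this proves the first part of (a). Each range contributes $O(1)$ to $\int s|F_{\rm min}|\,ds$, so (13) proves the second part.

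Finally, (14) gives $\omega\le C\eta_0+C/\lambda<\eta$ for small $\eta_0$ and $\varepsilon$. The good interval can therefore end only if (7) fails. $\square$

### 2.5 Conclusion of the Proof

*Proof of Theorem 1.2.* Here $F_{\rm min}=0$. Along the times given by Proposition 2.2 we have $f=sy+o(1)$, so $\delta+|d|\to0$. Fix one of these times at which $\delta+|d|<\eta_0/2$.

Euler's method converges on bounded time intervals. Hence, for small $h$, a nearby iterate has $\delta+|d|\le\eta_0$. By (14) the run stays good, and (9) and (15) give (3).

Equations (11) and (12) give $-Cs^2|z|\le|z|'\le-cs^2|z|$. The largest within-class margin difference is comparable to $s|z|$, which proves the second claim. $\square$

*Proof of Theorem 1.3.* **Step 1: Starting point and upper bounds.** The preceding argument applies to the reference run, with Proposition 2.2 used on the majority alone. By (11) and (13), $z$ converges in that run to some $z^0$. By (9) and (15),

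$$\psi_0:=\max_{\mathcal G_{\rm min}}z^0_j=1-\gamma_0.$$

Fix a large time. By continuous dependence, every run with small $\varepsilon$ and $h$ then has $\delta+|d|\le\eta_0$, with $z$ as close to $z^0$ as we wish. Proposition 2.5, (9) and (15) give (i) and (4). The right side of (4) is $O(1/\lambda)$ in the stated range, so all examples are correctly classified there.

**Step 2: A scalar lower bound.** Put $\psi=\max_{\mathcal G_{\rm min}}z_j-C_3|z_{\rm maj}|$. By (11),

$$|z_j'|\le Cs^2|z_{\rm maj}|+Cs|F_{\rm min}|.$$

For large $C_3$, inequality (12) compensates for the first term. Since $s|z_{\rm maj}|$ is bounded, Lemma A.1 gives

$$\psi'\ge-Cs|F_{\rm min}|\ge-C\varepsilon s\big(1+e^{\min(s\psi,s)}\big).\tag{17}$$

Up to a given $s$, the decrease of $\psi$ is thus at most $C\varepsilon se^s$. If $\psi_0>1$, then $\psi\ge(1+\psi_0)/2$ while $e^s\le c/(\varepsilon\lambda)$. With (9), this completes (ii).

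**Step 3: A lower barrier.** Suppose that $\psi_0>0$. The same estimate gives $\psi(\lambda/2)>\psi_0/2$. For a small $c_1\in(0,1)$, set

$$Z_-=\frac{c_1\ln(1/\tau)}\tau,\qquad\underline\psi=\min\Big\{\frac{\psi_0}4\Big(1+\frac\lambda{2s}\Big),\ \frac{\ln Z_-}s\Big\}.$$

Consider the range $s\ge\lambda/2$, $\tau\le e^{-1/c_1}$. There $Z_-$ decreases, $Z_-\ge1/\tau$, and $\ln(1/\tau)\le\lambda$. Both expressions in the minimum therefore have derivative at most

$$-\min(\psi_0/8,1)\,\frac{\ln(1/\tau)}{s^2}.$$

Initially $\psi>\underline\psi$. Wherever $\psi\le\underline\psi$, inequality (17) gives

$$\psi'\ge-2C\varepsilon sZ_-=-2Cc_1\frac{\ln(1/\tau)}{s^2}.$$

For small $c_1$, it follows that $\psi\ge\underline\psi$ throughout the range.

When $s\ge C\lambda$, the second expression is the smaller one. Some minority example then has $e^{sz_j}\ge Z_-$. Since $Z_-\le e^s$, equation (9) gives $\mathcal E_{\rm min}\ge cZ_-e^{-s}$. This proves (5) for $\tau\le e^{-1/c_1}$. For larger $\tau$, the function $\Phi$ is bounded and (5) follows from (i). $\square$

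**Remark 2.6.** The scale $\varepsilon^{-1/2}$ in (i) cannot be improved in general. If $\gamma_0>1$, all minority entries of $z^0$ are negative, and $|F_{\rm min}|\le C\varepsilon$ as long as the entries of $z_{\rm min}$ remain so. By (13), they stay below a negative constant until $s=c\varepsilon^{-1/2}$.

## 3 Generalization Gap

Lompo and Kenfack measure generalization by giving the two groups equal weight, and obtain a loss of order $1/(\varepsilon(1-\varepsilon)t)$. Call this balanced loss $\mathcal L_{\rm bal}$. Since $r\le\ell\le2r$ at positive margins, Theorem 1.3 gives, for a bias-conflicting minority,

$$\frac{\mathcal L_{\rm bal}(t)}{\mathcal L(t)}\asymp\Phi(\varepsilon\ln^3t)\quad\text{for }t\ge\varepsilon^{-C},\qquad\lim_{t\to\infty}\frac{\mathcal L_{\rm bal}(t)}{\mathcal L(t)}=1.$$

We can also describe unseen inputs, normalized with the training statistics.

**Proposition 3.1.** *Under the hypotheses of Theorem 1.2, there is a function $f_\infty$ with $f_\infty(\mathbf x_i)=y_i$ such that, for every input $\mathbf x$,*

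$$f(\mathbf x,t)=f_\infty(\mathbf x)\ln t+o(1).$$

*Suppose moreover that $u=\theta\cdot\phi(\mathbf x)$ and that $\theta$ starts in $\mathcal S=\operatorname{span}\{\phi(\mathbf x_i)-\phi(\mathbf x_j)\}$. Then $f_\infty$ does not depend on the frequencies. On any test distribution with bounded features, the test losses obtained from two choices of frequencies have a ratio tending to one.*

*Proof.* We have $\|\theta'\|\le Cs|F|\le Ce^{-cs^3}$. Hence $\theta$ converges, with error $o(1/s)$. Now

$$f(\mathbf x)=\bar s\,\frac{u(\mathbf x,\theta)-B}A+\bar d,\qquad\bar s=\ln t+o(1),\qquad\bar d=o(1).$$

Let $f_\infty$ be the limit of the fraction. It interpolates the labels because $z\to0$.

In the linear case, $\sum_iv_i=0$ keeps $\theta$ in $\mathcal S$. There is only one affine interpolant with slope in $\mathcal S$. The expansion is uniform over bounded features, and $\ln\ell$ is 1-Lipschitz, which gives the last claim. $\square$

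**Conclusion:** With a final normalization layer, the factor $1/\varepsilon$ in the balanced loss is transient. The minority is classified correctly by time $O(1/(\varepsilon\ln\frac1\varepsilon))$, but a bias-conflicting minority needs time $\exp(\Theta(\varepsilon^{-1/3}))$ for its error to come back within a constant factor of the majority's.

## References

- F. Bachoc, J. Bolte, R. Boustany, and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. *NeurIPS*, 2025.
- Y. Cao, D. Zou, Y. Li, and Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. *COLT*, 2023.
- S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- S. Ioffe and C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
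- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- V. Kocaman, O. Shir, and T. Bäck. Improving model accuracy for imbalanced image classification tasks by adding a final batch normalization layer: an empirical study. *ICPR*, 2020.
- J. Larsson. Feature normalization under finite training budgets. arXiv:2610.16845, 2026.
- C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- B. A. Lompo and P. Kenfack. Impact of spurious correlation on gradient descent dynamics and generalization. Manuscript.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- A. Puli, L. Zhang, Y. Wald, and R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. *NeurIPS*, 2023.
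- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

## Appendix

## A Elementary Bounds on $\chi$ and $G$

**Lemma A.1.** *Let $s\ge2$, $|\zeta|\le M$ and $\Delta=s\zeta$.*

*(a) The function $\chi$ increases in $\zeta$ and vanishes at zero, so $0\le G\le|\Delta||\chi|$.*

*(b) We have*

$$|\partial_\zeta\chi|\le Cs(1+|\chi|),\qquad|\partial_s\chi|\le\frac{2(1+\Delta_+)}s|\chi|,\qquad|\partial_sG|\le\frac{3(1+\Delta_+)}sG.$$

*(c) If $\Delta\ge0$, then $1+\chi\asymp e^{\min(\Delta,s)}\le C(1+G)$ and $\chi\ge c\min(G,e^s)$.*

*(d) If $\Delta$ is bounded above by a constant, then $|\chi|\asymp\min(|\Delta|,1)$ and $G\asymp\min(\Delta^2,|\Delta|)$.*

*Proof.* We compute

$$0<\frac{\partial_\zeta\chi_0}s=\frac{e^\Delta(1+e^{-s})}{(1+e^{\Delta-s})^2}\le2(1+|\chi_0|),\qquad s\,\partial_s\ln|\chi_0|=\frac\Delta{1-e^{-\Delta}}+\frac{s-\Delta}{1+e^{s-\Delta}}.$$

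Each of the last two fractions has absolute value at most $1+\Delta_+$. This proves (a) and the first two bounds in (b). Integration gives the third.

For $0\le\Delta\le s$ we have $\chi\asymp e^\Delta-1$, and so $G\asymp e^\Delta-1-\Delta$. For $\Delta\ge s$ we have $\chi\asymp e^s$ and $G\ge ce^s$. For $\Delta\le0$ we have $|\chi|\asymp1-e^\Delta$. These estimates give (c) and (d). $\square$

## B Exact Shape of the Transition

**Proposition B.1.** *The equation*

$$3\,\frac{dD}{dx}=\frac Dx+1-e^D\tag{18}$$

*has exactly one solution on $(0,\infty)$ with $e^{D(x)}\asymp x^{-1}\ln(1/x)$ as $x\to0$. In Theorem 1.3, suppose that $\gamma_0<1$ and that the minority is a single example. Then there are numbers $\kappa=\kappa(\varepsilon,h)\in[c,C]$ such that*

$$t\,\mathcal E_{\rm min}(t)-\exp D(\kappa\varepsilon\ln^3t)\longrightarrow0\qquad(\varepsilon\to0),$$

*uniformly for $\varepsilon\ln^3t$ in compact subsets of $(0,\infty)$.*

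*Proof.* **Step 1: Uniqueness.** For two such solutions, put $\Omega=x^{-1/3}(D_1-D_2)$. Then $d\Omega/dx=-\frac13e^{\tilde D}\Omega$, with $\tilde D$ between $D_1$ and $D_2$. For fixed $x$,

$$|\Omega(x)|\le Cx_0^{-1/3}e^{-c\ln^2(1/x_0)}\longrightarrow0\qquad(x_0\to0).$$

**Step 2: Existence and convergence.** Let $j$ be the minority example, and let $\tau$ range over a compact interval containing $1$ and $e^{-1/c_1}$. There $s\asymp\varepsilon^{-1/3}$, $\omega=o(1)$ and $|F_{\rm min}|=O(\varepsilon)$.

Applying (12) on a slightly larger interval gives $s|z_{\rm maj}|=O(\varepsilon)$, and hence $|F|=O(\varepsilon)$. So $\theta$ and $z$ move by $O(\varepsilon s^2)=O(1/s)$. With the two barriers of Section 2, this shows that $sz_j$ is bounded. It also shows that $Q=Q_1+o(1)$, where $Q_1$ is the value of $Q$ at $\tau=1$.

Let $\xi=Q_1^{-1}\mathbf e_j$, $\kappa=1/\xi_j$ and $D_\varepsilon=\kappa s\langle\xi,z\rangle$. Then $D_\varepsilon=sz_j+o(1)$, and (11) gives

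$$\frac{dD_\varepsilon}{d\tau}=\frac{D_\varepsilon}{3\tau}-\frac\kappa3\big(e^{D_\varepsilon}-1\big)+o(1).$$

By the Arzelà–Ascoli theorem, subsequential limits exist on $(0,\infty)$ in the variable $x=\kappa\tau$. They solve (18), and the barriers give the required behavior at zero. Step 1 identifies the limit. Finally, (9) and (15) give $tr_j=e^{sz_j}(1+o(1))$. $\square$

## C Verification of Assumption 1.1 for Wide Networks

We use three known facts about the networks in Theorem 1.4, as the width grows.

- The vector $u(\theta^0)$ converges in law to a Gaussian, and $K(\theta^0)$ converges in probability to a deterministic matrix $K^\infty$ (Jacot et al., 2018; Yang, 2019).
- The Gaussian covariance and $K^\infty$ are positive definite (Du et al., 2019).
- For every fixed $R$, $\sup_{\|\theta-\theta^0\|\le R}\|K(\theta)-K(\theta^0)\|\to0$ in probability (Liu et al., 2020).

**Lemma C.1.** *Fix $K^\infty\succ0$ and a vector $u^0$ whose covariance with $y$ on the majority is nonzero. Initialize $(a,b)$ as in Theorem 1.4. There are $R,\iota>0$ such that Assumption 1.1 holds for every backbone satisfying*

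$$|u(\theta^0)-u^0|<\iota,\qquad\sup_{\|\theta-\theta^0\|\le R}\|K(\theta)-K^\infty\|\le\iota.$$

*Proof.* The main point is to bound $\sigma$ away from zero uniformly in $\varepsilon$.

**Step 1: A family of seminorms.** For each set $S\supseteq\mathcal G_{\rm maj}$ of examples, let

$$\nu_S^2=\min_\beta\,(u_S-\beta\mathbf 1)^\top(K^\infty_{SS})^{-1}(u_S-\beta\mathbf 1).$$

These quantities increase with $S$. Using the minimizing $\beta$, put $u_j^S=\beta+K^\infty_{jS}(K^\infty_{SS})^{-1}(u_S-\beta\mathbf 1)$. Since $\sum_iv_i=\sum_iv_iu_i=0$, the derivative of $\nu_S^2/2$ in the direction $K^\infty v$ equals

$$-\sum_{j\notin S}v_j(u_j-u_j^S).\tag{19}$$

We claim that (19) is nonnegative in a good state if $\nu_{S\cup\{j\}}\ge C_4\nu_S$ for all $j\notin S$. Here $C_4\ge1$ depends only on $K^\infty$, $\pi$ and the labels.

Indeed, equivalence of norms modulo constants gives

$$A+|u_j^S-B|\le C\nu_S,\qquad\nu_{S\cup\{j\}}\le C(\nu_S+|u_j-B|).$$

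For large $C_4$, the numbers $u_j-u_j^S$ and $u_j-B=Ay_j(1-z_j)$ therefore have the same sign, and $|1-z_j|\ge2$. Then $|\chi(s,z_j)|\ge|z_j|\ge1$. By (10), $y_jv_j$ has the sign of $z_j$ or vanishes. Since $z_j$ and $1-z_j$ have opposite signs, the claim follows.

**Step 2: The constant-kernel flow.** Consider the reference run of the linear backbone $u^0+(K^\infty)^{1/2}\theta$, started at $\theta=0$. Its force $v$ vanishes on the minority, so (19) shows that every $\nu_S$ is conserved. Initially $\mathcal L=H$ and $\partial_a\mathcal L\ne0$, so Proposition 2.2 applies.

Put $l_n=\nu_{\mathcal G_{\rm maj}}(u^0)/2$ and $l_k=l_{k+1}/(4C_4)$. We will maintain

$$\nu_S\ge l_{|S|}\ \text{ for all }S,\qquad\nu_{\rm all}\le2\nu_{\rm all}(u^0),\qquad\|\theta-\theta^0\|\le R.\tag{20}$$

For small $\iota$ and $|z_{\rm maj}|\le1$, these bounds imply (7) with a constant $M$ independent of $R$. This fixes $\eta$ and $\eta_0$. Choose a time $T_0$ at which the constant-kernel flow has $\delta+|d|<\eta_0/2$.

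**Step 3: The actual runs.** While (20) holds,

$$\dot u=K^\infty v+O\big((\iota+o(1))|v|\big),\qquad\|\dot\theta\|\le C|v|.$$

Here $v$ is evaluated at the last iterate, and $o(1)$ refers to $h\to0$. For small $\iota$, $\varepsilon$ and $h$, Grönwall's inequality keeps $(a,b,u)$ close to the constant-kernel flow on $[0,T_0]$. This gives part 2 of Assumption 1.1.

After $T_0$, Proposition 2.5 applies, or (13) and (14) if $\varepsilon=0$. With Lemma 2.3 we obtain $\int|v|\,dt\le C$, independently of $R$, $\iota$, $\varepsilon$ and $h$. The last bound in (20) is therefore strict if $R$ is large.

Let $S$ be a proper subset with $\nu_S\le2l_{|S|}$. At the last iterate $\nu_S\le4l_{|S|}$, so Step 1 gives

$$\dot\nu_S\ge-C(\iota+o(1))|v|.$$

Similarly, $|\dot\nu_{\rm all}|\le C(\iota+o(1))|v|$. The time integrals of these errors are arbitrarily small for small $\iota$ and $h$. At $T_0$, every $\nu_S$ is close to $\nu_S(u^0)\ge2l_n$. Hence no bound in (20) is ever reached.

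The set defined by (20) is the required compact set. $\square$

*Proof of Theorem 1.4.* The admissible vectors $u^0$ have full measure under the limiting Gaussian. Take a compact set of them with probability close to one, and cover it by finitely many of the open balls in Lemma C.1. Apply the three facts above with the largest $R$ and the smallest $\iota$. $\square$

## D Extension to Several Classes

Let there be $q\ge2$ classes, each with its own normalized logit $f_k=a_k\hat u_k+b_k$, followed by a softmax.

**Proposition D.1.** *Consider gradient flow on the cross-entropy with fixed positive frequencies. Suppose that the joint tangent kernel of the backbone outputs is bounded below, that their variances are bounded, and that $\min_k|a_k|\to\infty$. Then every example satisfies*

$$1-p_y\sim\frac{q-1}{qt}.$$

*Proof.* Let $\mathbb E_*$ and $\operatorname{Var}_*$ refer to an example drawn from $\mu$ and a uniformly drawn wrong class $k$. Put

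$$m=f_y-f_k,\qquad\gamma^2=\frac q{q-1},\qquad N^2=\sum_k(a_k^2+b_k^2)=\mathbb E\|f\|^2.$$

By Cauchy–Schwarz, $J:=\gamma N-\mathbb E_*m\ge0$.

Apply Lemma 2.1 to each logit. Eventually $-\dot{\mathcal L}\ge\mathbb E\|\mathbf e_y-p\|^2$, so $\mathcal L\le C/t$. Consequently,

$$p_k=e^{-m}(1+O(\mathcal L)),\qquad\mathcal L=(q-1)\,\mathbb E_*e^{-m}\,(1+O(\mathcal L)).$$

As in Proposition 2.2, we obtain

$$-\dot{\mathcal L}\ge\gamma^2\mathcal L^2+(q-1)\operatorname{Var}_*(p_k)-C\mathcal L^3,$$

$$\dot N=\frac{(q-1)\,\mathbb E_*[p_km]}N\le\mathcal L\Big(\gamma-\frac JN\Big)+C\mathcal L^2.$$

Now set

$$\Gamma=\gamma N+\ln\frac{\mathcal L}{q-1}=J+\ln\mathbb E_*e^{\mathbb E_*m-m}+o(1).$$

The first two terms on the right are nonnegative, and

$$\dot\Gamma\le-\frac{\mathcal L}N\big(J+\operatorname{Var}_*(p_k/\mathcal L)\big)+C\mathcal L^2.$$

Hence $\Gamma$ converges. Since $\dot N\le C\mathcal L$ and $N\to\infty$, we have $\int\mathcal L/N\,dt=\infty$. The bracket therefore tends to zero along a sequence of times, which forces $\Gamma\to0$.

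It follows that $J\to0$ and that all margin differences tend to zero. Then $\dot N\sim\gamma\mathcal L\sim\gamma(q-1)e^{-\gamma N}$, so $e^{\gamma N}\sim qt$. Every example has $1-p_y\sim(q-1)e^{-\gamma N}$, which proves the claim. $\square$
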